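\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Vb}{\overline V}

\title{\Large\textbf{A Short Proof of Consistency for\\ Shape-constrained Estimation of Value Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mousavi and Glynn that convex least squares regression along a positive Harris chain is strongly consistent, even when the responses are correlated and the regression function is neither convex nor bounded. The proof applies one Fatou-type inequality three times. The key observation is that if the slopes of the estimators were unbounded on a ball, then a hinge function could be added to the population minimizer at no cost, contradicting its uniqueness. We also prove the convergence of their two value function estimators.
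\end{abstract}

\section{Introduction}

The subject of this paper is the consistency of value function estimates that are computed from a simulated path of a Markov chain under a convexity constraint. \citet{MG} proposed such estimates as a way to do approximate dynamic programming without choosing basis functions. Their analysis rests on one result, their Theorem 4.6. It says that the convex least squares fit $g_N$ to $N$ observations along the path converges almost surely to the best convex predictor $g^*$, both in empirical mean square and uniformly on compact sets. Our goal is a simple proof of this theorem.

For independent data, the consistency of convex regression goes back to \citet{HP} in one dimension, and to \citet{SS} and \citet{LG} in several. \citet{LG} also allow a non-convex regression function if it is bounded, and \citet{Lim} studies mis-specification under conditions on metric entropy. \citet{CS} treat correctly specified additive models.

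The proof of Mousavi and Glynn builds on that of Lim and Glynn, and works by bounding the empirical inner product of the residuals with $g_N-g^*$. The proof given here differs in three ways.
\begin{enumerate}[i.)]
\item They obtain a local Lipschitz bound on $g_N$ by adapting Proposition 4 of \citet{LG}. We deduce it from the uniqueness of $g^*$ and a one-line inequality for the steepest tangent plane. No argument is needed about how the sample points surround a given region.
\item They introduce an auxiliary projection $g_c^*$ for each ball, prove that $g_c^*\to g^*$, apply the covering theorem of \citet{Br}, and estimate a tail term and several cross terms. We compare squared errors directly. These are nonnegative, so the tail can be discarded, and none of these steps arises.
\item They pass from mean square convergence to uniform convergence by a further argument, Step 8 of \citet{LG}. We obtain uniform convergence first, and mean square convergence then follows from the parallelogram law.
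\end{enumerate}

The literature on M-estimation is also related. Proving consistency by compactness and a one-sided limit inequality is the method of \citet{Wald}. \citet{DSS} use compactness and semicontinuity for log-concave density estimation under mis-specification, where the masses of half-spaces play a role close to that of our hinges. \citet{RW} develop the method for general constrained estimators. Their least squares result (Corollary 3.6 in the arXiv version) assumes an equi-semicontinuous class, which the cone of all convex functions is not. Normalizing an unbounded sequence to expose a direction of recession is a standard device of convex analysis \citep[Sections 8 and 27]{Rock}. These ideas are not ours. What this paper adds is the following:
\begin{enumerate}[i.)]
\item A proof of the consistency theorem in which the same one-sided inequality supplies the compactness, identifies the limit, and gives mean square convergence. We have not seen this argument elsewhere. It needs no moment condition on the chain.
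\item Self-contained proofs of the two convergence theorems for value functions, Theorems 5.1 and 5.2 of \citet{MG}.
\item A version for state spaces with a boundary, with examples showing that the original statement has to be modified there.
\end{enumerate}

Section 2 fixes notation and Section 3 recalls the estimators. Section 4 contains the main theorem and its entire proof. Section 5 treats value functions, and Section 6 treats other constraints and state spaces.

\section{Formulation}

Let $(X_t\colon t\ge1)$ be a positive Harris recurrent chain on a Borel set $\X\subset\R^d$, with kernel $P$, stationary distribution $\pi$, and any initial law. For a reward $r\in L^2_\pi$ and a discount factor $\beta=e^{-\alpha}\in(0,1)$, the value function and the Bellman operator are
\[
V^*=\sum_{j\ge0}\beta^jP^jr,\qquad T\phi=r+\beta P\phi .
\]
Let $\C$ be the cone of convex functions $\R^d\to\R$, and write $\Pi_\C f$ for a minimizer of $\|f-\phi\|_\pi$ over $\phi\in\C$. On $\R^N$ we use the inner product $\langle v,w\rangle_N=N^{-1}\sum_{t=1}^Nv_tw_t$ and its norm $\|\cdot\|_N$. In these expressions a function $g$ stands for the vector $(g(X_1),\dots,g(X_N))$. Let $B_c=\{x:\|x\|\le c\}$, and let $I_c$ be its indicator, with $I_\infty=1$.

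Besides the theorems of Weierstrass and Arzel\`a--Ascoli, we use two textbook facts.
\begin{enumerate}
\item[(E)] If $F$ is a measurable function of the path and $\E_\pi|F|<\infty$, then $N^{-1}\sum_{t=1}^NF(X_t,X_{t+1},\dots)\to\E_\pi F$ a.s. This is Birkhoff's theorem, combined with the fact that a shift-invariant event of a positive Harris chain has the same probability, $0$ or $1$, under every initial law \citep[Section 17.1]{MT}.
\item[(S)] The subgradients of a function $g\in\C$ at the points of a closed ball form a nonempty compact set, and their largest norm is a Lipschitz constant for $g$ on that ball \citep[Theorem 24.7]{Rock}.
\end{enumerate}

\section{Convex Value Estimators}

Both estimators are due to \citet{MG}.

\subsection{Truncated Method}

From a path of length $2N$, form the responses
\begin{equation}\label{eq:trunc}
Y_t^N=\sum_{j=t}^{2N}\beta^{j-t}r(X_j),\qquad 1\le t\le N.
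\end{equation}
The estimator $V_N$ is a minimizer of $\|Y^N-\phi\|_N$ over $\phi\in\C$. It can be computed by a quadratic program.

\subsection{Fixed Point Projection}

At each time $t$, draw a second, conditionally independent successor $\widetilde X_{t+1}$ of $X_t$, and put $(Q\phi)_t=\frac12\big(\phi(X_{t+1})+\phi(\widetilde X_{t+1})\big)$. Let $\K\subset\C$ be a convex set whose members share a Lipschitz constant on $\X$. Mousavi and Glynn take the functions with $\phi(0)\ge-K$ and with subgradients bounded by $K$ on $\X$. Starting from a fixed $\hat V_0\in L^2_\pi$, choose
\begin{equation}\label{eq:iter}
\hat V_{k+1}\in\arg\min_{\phi\in\K}\|r+\beta Q\hat V_k-\phi\|_N,\qquad k\ge0 .
\end{equation}

\section{Empirical Projection Consistency}

The hypothesis on the responses is that of \citet[Definition 4.1]{MG}.

\begin{definition}
The random vectors $Y^N=(Y_1^N,\dots,Y_N^N)$, $N\ge1$, are \emph{strongly ergodic} if there is a pair $(X,Y)$, with $X\sim\pi$ and $\E Y^2<\infty$, such that for each $g\in L^2_\pi$ and each $c\le\infty$,
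\begin{equation}\label{eq:se}
\|(Y^N-g)I_c\|_N^2\to\E\big[(Y-g(X))^2I_c(X)\big]\qquad\text{a.s.}
\end{equation}
\end{definition}

Denote the empirical and population errors of a function $g$ by
\[
D_N(g)=\|Y^N-g\|_N,\qquad D(g)=\big(\E(Y-g(X))^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $(Y^N)$ be strongly ergodic, and let $g^*$ be the unique minimizer of $D$ over $\C$. With probability one, every sequence $g_N\in\C$ with $D_N(g_N)\le D_N(g^*)$, and in particular every sequence of least squares estimators, satisfies
\[
\frac1N\sum_{t=1}^N\big(g_N(X_t)-g^*(X_t)\big)^2\to0
\qquad\text{and}\qquad
\sup_{\|x\|\le c}|g_N(x)-g^*(x)|\to0\quad\text{for every }c>0.
\]
\end{theorem}

\begin{remark}\label{rem:unique}
Uniqueness means uniqueness as a function on $\R^d$. The second conclusion requires this, since $g_N$ cannot converge to two different minimizers. It is automatic when $\pi$ charges every ball, because two minimizers are continuous and agree $\pi$-a.e.\ by the parallelogram law. That is the form in which Mousavi and Glynn use their Assumption 4.5; see the proof of their Lemma 4.7. Their further assumption $\E\|X\|^2<\infty$ is not needed. Since $D(g)<\infty$ exactly when $g\in L^2_\pi$, the theorem applies equally if both minimizations are restricted to $\C\cap L^2_\pi$.
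\end{remark}

The proof uses two lemmas. The first involves no convexity, and the second no probability.

\begin{lemma}\label{lem:fatou}
With probability one, whenever continuous functions $f_N$ converge locally uniformly to $f$ along a subsequence, we have $D(f)\le\liminf D_N(f_N)$ along that subsequence.
\end{lemma}

\begin{proof}
Let $D^c(f)^2=\E[(Y-f(X))^2I_c(X)]$. Almost surely, \eqref{eq:se} holds for all integers $c\ge1$ and all $g=pI_c$, where $p$ is a polynomial with rational coefficients. On this event the triangle inequality gives
\[
\liminf D_N(f_N)\ge\liminf\|(Y^N-f_N)I_c\|_N\ge D^c(p)-\sup_{B_c}|f-p|\ge D^c(f)-2\sup_{B_c}|f-p|.
\]
Let $p\to f$ uniformly on $B_c$, and then let $c\to\infty$, using monotone convergence.
\end{proof}

\begin{lemma}\label{lem:hinge}
For every $g\in\C$ and $c>0$ there are $L\ge0$ and a unit vector $u$ such that $g$ is $L$-Lipschitz on $B_c$ and
\[
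L\,(u\cdot y-3c)_+\le|g(y)-g(x)|\qquad\text{for all }x\in B_c,\ y\in\R^d.
\]
\end{lemma}

\begin{proof}
By (S), choose a subgradient $Lu$ of largest norm over $B_c$, attained at $z\in B_c$. Then
\[
g(y)\ge g(z)+Lu\cdot(y-z)\ge\big(g(x)-2cL\big)+L(u\cdot y-c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $c_0>0$ with $\pi(B_{c_0})>0$. By \eqref{eq:se} and (E), almost surely
\[
D_N(0)\to D(0),\qquad D_N(g^*)\to D(g^*),\qquad \|I_{c_0}\|_N^2\to\pi(B_{c_0}).
\]
Fix an outcome for which these limits and Lemma \ref{lem:fatou} hold. Let $x_N$ minimize $|g_N|$ on $B_{c_0}$. Then
\[
|g_N(x_N)|\,\|I_{c_0}\|_N\le\|g_N\|_N\le D_N(0)+D_N(g^*),
\]
so $M=\sup_N\big(\|g_N\|_N+|g_N(x_N)|\big)$ is finite.

\medskip\noindent\emph{Step 1: the slopes are bounded.}
Fix $c\ge c_0$. Take $L_N$ and $u_N$ from Lemma \ref{lem:hinge} for $g_N$, and put $h_N(y)=(u_N\cdot y-3c)_+$. The lemma with $x=x_N$ gives
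\[
L_N\|h_N\|_N\le M.
\]
If $(L_N)$ is unbounded, pass to a subsequence with $L_N\to\infty$ and $u_N\to u$. Then $\|h_N\|_N\to0$, while $h_N$ converges locally uniformly to the nonzero convex function $h(y)=(u\cdot y-3c)_+$. By Lemma \ref{lem:fatou},
\[
D(g^*+h)\le\liminf D_N(g^*+h_N)=D(g^*).
\]
This contradicts the uniqueness of $g^*$. Hence $(L_N)$ is bounded.

\medskip\noindent\emph{Step 2: uniform convergence.}
By Step 1 and the bound $|g_N(x_N)|\le M$, the $g_N$ are equi-Lipschitz and uniformly bounded on every ball. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to some $g\in\C$. By Lemma \ref{lem:fatou},
\[
D(g)\le\liminf D_N(g_N)\le D(g^*),
\]
so $g=g^*$. Thus the whole sequence converges locally uniformly to $g^*$.

\medskip\noindent\emph{Step 3: mean square convergence.}
Let $m_N=(g_N+g^*)/2$. The parallelogram law gives
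\[
\|g_N-g^*\|_N^2=2D_N(g_N)^2+2D_N(g^*)^2-4D_N(m_N)^2\le4\big(D_N(g^*)^2-D_N(m_N)^2\big).
\]
Since $m_N\to g^*$ locally uniformly, Lemma \ref{lem:fatou} yields $\liminf D_N(m_N)\ge D(g^*)=\lim D_N(g^*)$. Therefore $\|g_N-g^*\|_N\to0$.
\end{proof}

\section{Convergence of the Value Function Estimators}

We first apply Theorem \ref{thm:main} to the truncated method.

\begin{theorem}\label{thm:trunc}
Suppose that $\Pi_\C V^*$ exists and is unique, as is the case when $\pi$ charges every ball (Lemma \ref{lem:exist}). Then, almost surely, $V_N\to\Pi_\C V^*$ uniformly on compact sets.
\end{theorem}

\begin{proof}
By (E), $r(X_j)=o(j)$ a.s., so the series $Y_t=\sum_{j\ge t}\beta^{j-t}r(X_j)$ converges. Let $(X,Y)$ have the stationary law of $(X_1,Y_1)$. Then $\E Y^2<\infty$ by Minkowski's inequality. By (E) again, the vectors $(Y_1,\dots,Y_N)$ satisfy \eqref{eq:se}, and $Y_n=o(n)$ a.s. Since
\[
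\max_{t\le N}|Y_t-Y_t^N|=\beta^{N+1}|Y_{2N+1}|\to0\qquad\text{a.s.},
\]
the responses \eqref{eq:trunc} satisfy \eqref{eq:se} too. Finally $\E[Y\mid X]=V^*(X)$, so $D(g)^2=D(V^*)^2+\|V^*-g\|_\pi^2$. Theorem \ref{thm:main} therefore applies with $g^*=\Pi_\C V^*$.
\end{proof}

The exceptional null set does not depend on which minimizers $V_N$ are chosen. The convergence is therefore uniform over all minimizers, and it also holds for their pointwise supremum.

In the fixed point method the Lipschitz bound is imposed in advance, and one can argue directly.

\begin{theorem}\label{thm:fixed}
Let $\X$ be bounded, and suppose that $\Vb\in\K$ satisfies $\Vb=\Pi_\C T\Vb$. Almost surely, there are $\epsilon_N\to0$ such that, for all large $N$ and all $k\ge0$,
\[
\|\hat V_k-\Vb\|_N^2\le\beta^k\|\hat V_0-\Vb\|_N^2+\epsilon_N .
\]
\end{theorem}

In \citet{MG} the initial error is printed with $V^*$, although their proof produces $\Vb$. The two agree when $V^*$ is convex.

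\begin{proof}
Put $e_k=\hat V_k-\Vb$, $a_k=\|e_k\|_\pi$, and $w=r+\beta Q\Vb-\Vb$. By Lemma \ref{lem:two}, for fixed $e,f\in L^2_\pi$, almost surely
\[
\langle w,e\rangle_N\to\langle T\Vb-\Vb,e\rangle_\pi,\qquad
\langle Qf,e\rangle_N\to\langle Pf,e\rangle_\pi,\qquad
\|e\|_N^2\to\|e\|_\pi^2 .
\]
The functions $e/(1+\|e\|_\pi)$ with $e\in\K-\Vb$ are equi-Lipschitz on the bounded set $\X$ and have $L^2_\pi$ norm at most one. Hence they are uniformly bounded on $\X$ and have a finite $\eta$-net in the uniform distance for each $\eta>0$. Adjoin the single function $e_0/(1+a_0)$ to this class and to the nets. Moving to a net point changes each expression above by $O(\eta)$, by Cauchy--Schwarz, because $\|w\|_N$, $\|e_0\|_N$ and $\|Qe_0\|_N$ are a.s.\ bounded. So the three limits are a.s.\ uniform on the class. Undoing the normalization, we find $\delta_N\to0$ such that the three absolute errors sum to at most $\delta_N(1+\|e\|_\pi^2+\|f\|_\pi^2)$ for all $e,f\in(\K-\Vb)\cup\{e_0\}$.

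The optimality conditions for \eqref{eq:iter} and for $\Vb$ give
\[
\|e_{k+1}\|_N^2\le\langle w+\beta Qe_k,e_{k+1}\rangle_N,\qquad
\langle T\Vb-\Vb,e_{k+1}\rangle_\pi\le0 .
\]
Since $\|Pe_k\|_\pi\le a_k$ by Jensen's inequality, it follows that
\[
a_{k+1}^2\le\tfrac\beta2(a_k^2+a_{k+1}^2)+\delta_N(1+a_k^2+a_{k+1}^2).
\]
As $\beta/(2-\beta)<\beta$, for large $N$ this implies $a_{k+1}^2\le\beta a_k^2+2\delta_N$ for all $k$. Hence $a_k^2\le\beta^ka_0^2+2\delta_N/(1-\beta)$. In particular the $a_k$ are uniformly bounded, so $\sup_k\big|\|e_k\|_N^2-a_k^2\big|\to0$, and the claim follows.
\end{proof}

\section{Extensions}

\paragraph{Lipschitz.}
Theorem \ref{thm:main} holds with $\C$ replaced by the class of $K$-Lipschitz functions. Step 1 is unnecessary, and Steps 2 and 3 use only that the class is closed under locally uniform limits.

\paragraph{Convex and Monotonic.}
Theorem \ref{thm:main} also holds for the cone of convex non-decreasing functions. Their subgradients have nonnegative coordinates, so the hinge $h$ of Step 1 lies in this cone. Nothing else changes.

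\paragraph{State Spaces with a Boundary.}
If $\pi$ charges only the balls inside $\X$, then $g^*$ need not be determined outside $\X$, and convergence there cannot be expected. The same proof gives convergence in the interior.

\begin{proposition}\label{prop:domain}
Let $U$ be the interior of $\X$. Suppose that $\pi(U)=1$, that $\pi$ charges every ball in $U$, and that $\E\|X\|^2<\infty$. Suppose that \eqref{eq:se} holds for $c=\infty$, and also with $B_1,B_2,\dots$ replaced by compact sets increasing to $U$. Let $g^*$ be any minimizer of $D$ over $\C$, and let $g_N$ be as in Theorem \ref{thm:main}. Then, almost surely, $\|g_N-g^*\|_N\to0$ and $g_N\to g^*$ uniformly on compact subsets of $U$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:fatou} now holds, with the same proof, for locally uniform convergence on $U$. In place of uniqueness we use the following. If $f$ lies in the closure of $\C\cap L^2_\pi$ in $L^2_\pi$ and $D(f)\le D(g^*)$, then $f=g^*$ a.e.\ by the parallelogram law. If $f$ is also continuous on $U$, then $f=g^*$ on $U$.

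Run Step 1 on any closed ball $a+B_c$ with $a+B_{4c}\subset U$, defining $x_N$ and $M$ from that ball. The limiting hinge is positive at $a+4cu\in U$, so the contradiction persists. In Step 2 we then get a limit $g$ on $U$ with $D(g)\le D(g^*)$. Limits of tangent planes of the $g_N$ give affine functions $\ell_j\le g$ that touch $g$ at a dense sequence of points of $U$, with locally bounded slopes. Thus $\max_{j\le n}\ell_j\uparrow g$ on $U$, and the convergence holds in $L^2_\pi$ because $\ell_1,g\in L^2_\pi$. Hence $g=g^*$ on $U$. Step 3 is unchanged.
\end{proof}

The proof of Theorem \ref{thm:trunc} verifies \eqref{eq:se} with any Borel set in place of $B_c$, so the proposition applies to the truncated method. Examples \ref{ex:disc} and \ref{ex:spike} show that neither the condition $\pi(U)=1$ nor the change to \eqref{eq:se} can be omitted.

\appendix
\section{Proof Details}

Neither lemma below is used in the proof of Theorem \ref{thm:main}.

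\begin{lemma}\label{lem:exist}
If $\pi$ charges every ball of $\R^d$, then $D$ has a unique minimizer over $\C$.
\end{lemma}

\begin{proof}
Uniqueness was shown in Remark \ref{rem:unique}. A minimizing sequence $(f_k)$ is bounded in $L^2_\pi$, so $\min_{B_1}|f_k|$ is bounded. For $c\ge1$, Lemma \ref{lem:hinge} then shows that $L_k\|h_k\|_\pi$ is bounded, in the notation of Step 1. Along any subsequence with $u_k\to u$, Fatou's lemma gives $\liminf\|h_k\|_\pi\ge\|h\|_\pi>0$. So $(L_k)$ is bounded. A subsequence of $(f_k)$ therefore converges locally uniformly, and its limit is a minimizer by Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:two}
The law of large numbers \textup{(E)} holds for functions of $(X_t,X_{t+1},\widetilde X_{t+1})$ that are integrable under the stationary law.
\end{lemma}

\begin{proof}
We may write $\widetilde X_{t+1}=G(X_t,\xi_t)$, where $G$ is measurable and the $\xi_t$ are i.i.d.\ with the uniform law $\lambda$ on $[0,1]$, independent of the chain. Then $(X_t,\xi_t)$ is a Markov chain with invariant law $\pi\otimes\lambda$. If $(\pi\otimes\lambda)(A)>0$, then $\sum_t\lambda\{s:(X_t,s)\in A\}=\infty$ a.s.\ by (E). The second Borel--Cantelli lemma, applied conditionally on $(X_t)$, shows that $A$ is visited infinitely often from every starting point. So $(X_t,\xi_t)$ is positive Harris recurrent, and (E) applies to it.
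\end{proof}

\section{Examples}

In both examples the $X_t$ are i.i.d.\ and bounded, $\pi$ charges every ball in $\X$, and \eqref{eq:se} holds. The function $g^*=0$ minimizes $D$, but it is unique only up to $\pi$-null sets. In both, the least squares estimators fail to satisfy $\|g_N-g^*\|_N\to0$.

\begin{example}\label{ex:disc}
Let $\X$ be the closed unit disc in $\R^2$, and let $\pi$ be the equal mixture of the uniform laws on the disc and on its boundary circle. Let $Y_t^N=Y_t$ be i.i.d.\ symmetric signs, independent of the $X_t$. For each sample point $X_t$ on the circle, some hinge is positive at $X_t$ and zero at all other sample points. Adding a small multiple of it to $g_N$ cannot improve the fit, so $g_N(X_t)\ge Y_t$. Hence $\liminf\|g_N\|_N^2\ge1/4$ a.s.
\end{example}

\begin{example}\label{ex:spike}
Let $\X=(-1,2)$, and let $\pi$ be the equal mixture of the uniform law and the point mass at $1$. Put $Y_t^N=\sqrt N$ at the first index attaining $\min_{s\le N}X_s$, and $Y_t^N=0$ otherwise. This minimum decreases to $-1$, and $\max_{t\le N}|g(X_t)|=o(\sqrt N)$ a.s.\ for each $g\in L^2_\pi$. So the left side of \eqref{eq:se} tends to $\|gI_c\|_\pi^2+\mathbf 1\{c\ge1\}$. Thus \eqref{eq:se} holds with $Y=\sqrt2\,\sigma\mathbf 1\{X=1\}$, where $\sigma$ is an independent symmetric sign. For large $N$ a multiple of a hinge interpolates the data, so $\|g_N\|_N=1$.
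\end{example}

\end{document}
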